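# An Inductive Proof of the Scaling Theorem of Bapat and Raghavan

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $C=(c_{ij})$ be a real $m\times n$ matrix, and let $x,y$ be nonnegative $n$-vectors that vanish in the same coordinates. Then there are positive numbers $z_1,\dots,z_m$ for which the vector with coordinates $\pi_j=x_j\prod_i z_i^{c_{ij}}$ satisfies $C\pi=Cy$. We prove this known result, which contains the main theorem of Bapat and Raghavan, by induction on $n$. The proof uses row operations and the intermediate value theorem for monotone functions of one variable. It involves no optimization, compactness, differentiation or growth estimate. The same induction applies when the exponents come from a second matrix whose row space has the same sign vectors as that of $C$.

## INTRODUCTION

To scale a nonnegative matrix is to multiply its rows and columns by positive numbers. One often wants the result to have prescribed row and column sums, for instance when a contingency table is adjusted to known totals. Scaling neither creates nor removes a zero, so some matrix with the original zero pattern must have the prescribed sums. This necessary condition is also sufficient, and the same is true for multidimensional matrices and for general linear constraints.

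The matrix case was treated by Sinkhorn [18] and Menon [12], among many others. For positive vectors, forms of the general result are due to Birch [2] and Darroch and Ratcliff [4] in statistics, to Horn and Jackson [9] in chemical kinetics, and to Letac [11]. Bapat and Raghavan [1] proved it with zero coordinates allowed, using a set valued version of Kronecker's theorem and linear programming duality. Franklin and Lorenz [7] and Rothblum [16] gave proofs by optimization. See also Friedland [8] and the survey of Idel [10].

The simplest earlier proof known to us is variational (see Feinberg [6], and compare [9, 16]). One discards the zero coordinates and introduces the function $\sum_j(x_je^{t_j}-y_jt_j)$ on the row space of $C$. One checks that it tends to infinity with $\|t\|$, deduces by compactness that it has a minimum, and differentiates there.

The proof below dispenses with the auxiliary function, the growth estimate, the compactness argument and the derivative. We remove one column and apply the induction hypothesis twice. What remains is a single monotone equation in one real unknown, with a root between two given points. The simplification lies in what the proof needs, since no analysis in more than one variable is left. We do not claim a smaller line count: once its tools are granted, the variational argument can be written more briefly. Because our proof uses less, it also covers the version with two matrices, which was previously obtained by topological methods (Remark 2).

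The ingredients have precedents. The two reductions of $C$ are the deletion and contraction of matroid theory [3]. The monotonicity identity (2) is the usual uniqueness argument for nonlinear electrical networks, as in Duffin [5] and Minty [13]. Solving monotone equations one coordinate at a time is also familiar in that subject; compare Sandberg and Willson [17]. What we have not seen elsewhere is the second use of the induction hypothesis, step (iii) below. It identifies the range of the monotone function, and this gives both its continuity and the location of the root.

**THEOREM 1.** *Let $C=(c_{ij})$ be a real $m\times n$ matrix, and let $x,y\in\mathbf R^n$ be nonnegative, with $x_j=0$ exactly when $y_j=0$. Then there are $z_1,\dots,z_m>0$ such that the vector $\pi$ given by*

$$\pi_j=x_j\prod_{i=1}^m z_i^{c_{ij}},\qquad j=1,\dots,n,$$

*satisfies $C\pi=Cy$.*

In particular, if $y$ lies in $K=\{\pi: C\pi=b,\ \pi\geqslant0\}$, then so does the scaled vector. This is Theorem 1 of [1]. The assumptions made there, that $b\neq0$ and that $K$ is bounded, are not needed.

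We first recall how the scaling theorems of [1] follow.

**THEOREM 2.** *Let $X$ and $Y$ be nonnegative $d$-dimensional matrices of the same size and zero pattern. Then there are positive numbers $z_{k,i}$ such that $(x_{i_1\cdots i_d}\,z_{1,i_1}\cdots z_{d,i_d})$ has the one dimensional marginals of $Y$.*

Indeed, give $C$ a column for each cell $(i_1,\dots,i_d)$ and a row for each pair $(k,i)$, with entry $1$ if $i_k=i$ and $0$ otherwise. Multiplication by $C$ computes the marginals, and Theorem 1 gives the required numbers.

The proof of Theorem 1 rests on one fact about functions of a real variable.

**LEMMA 1.** *Let $g,h:\mathbf R\to\mathbf R$ be nondecreasing functions whose ranges are intervals (possibly single points). If $\gamma$ is a value of $g$ and $\beta$ is a value of $h$, then $g(s)+h(s)=\gamma+\beta$ for some $s$.*

*Proof.* A discontinuity of a monotone function is a jump, which leaves a gap in its range. So $g$ and $h$ are continuous. Let $g(s_0)=\gamma$ and $h(s_1)=\beta$. Then $g+h$ is at most $\gamma+\beta$ at $\min(s_0,s_1)$ and at least $\gamma+\beta$ at $\max(s_0,s_1)$. Apply the intermediate value theorem. ∎

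Write $R(C)$ for the row space of $C$, and $xe^t$ for the vector $(x_je^{t_j})$. On putting $t_j=\sum_i c_{ij}\log z_i$, Theorem 1 becomes the assertion

$$C(xe^t)=Cy\quad\text{for some } t\in R(C).$$

Elementary row operations on $C$ do not affect this assertion. We allow matrices with no rows or no columns, with empty sums equal to zero.

*Proof of Theorem 1.* We use induction on $n$, for all $m$ at once. The case $n=0$ is trivial. If the $j$th column of $C$ is zero, or if $x_j=y_j=0$, then that column contributes nothing to $C\pi$ or $Cy$, and we delete it and apply the induction hypothesis. Otherwise, after row operations, we may write

$$C=\begin{pmatrix}A&0\\ a&1\end{pmatrix},\qquad x=(u,\alpha),\qquad y=(v,\beta),$$

where $a$ is a single row, $u,v$ are positive $(n-1)$-vectors, and $\alpha,\beta>0$. The space $R(C)$ consists of the vectors $(t,s)$ with $s\in\mathbf R$ and $t\in sa+R(A)$.

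Call a pair $(s,p)$ *admissible* if

$$Ap=Av\quad\text{and}\quad p=ue^t\ \text{ for some } t\in sa+R(A).$$

It suffices to find an admissible pair with

$$a\cdot p+\alpha e^s=a\cdot v+\beta, \tag{1}$$

for then $\pi=(p,\alpha e^s)$ is the required vector.

(i) *Every real $s$ belongs to an admissible pair.* This is the induction hypothesis for the matrix $A$ and the vectors $ue^{sa}$, $v$.

(ii) *The rule $g(s)=a\cdot p$, for admissible $(s,p)$, defines a nondecreasing function on $\mathbf R$.* Let $(s,p)$ and $(s',p')$ be admissible, with exponents $t$ and $t'$. Since $p-p'$ is orthogonal to $R(A)$,

$$(s-s')(a\cdot p-a\cdot p')=(t-t')\cdot(p-p')=\sum_j u_j(t_j-t_j')(e^{t_j}-e^{t_j'}). \tag{2}$$

The right side is positive unless $p=p'$. Hence $s=s'$ implies $p=p'$, and $s>s'$ implies $a\cdot p\geqslant a\cdot p'$.

(iii) *The range of $g$ is $I=\{a\cdot q: q \text{ positive},\ Aq=Av\}$.* Every value of $g$ lies in $I$ by definition. Conversely, given such a $q$, apply the induction hypothesis to the matrix $\binom{A}{a}$ and the vectors $u$, $q$. It gives $p=ue^t$, with $t\in sa+R(A)$ for some $s$, such that $Ap=Aq=Av$ and $a\cdot p=a\cdot q$. Thus $g(s)=a\cdot q$.

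The set $I$ is a linear image of a convex set, so it is an interval, and it contains $a\cdot v$. Lemma 1, with $h(s)=\alpha e^s$ and $\gamma=a\cdot v$, now gives (1). ∎

**REMARK 1.** The vector $\pi$ is unique, although the $z_i$ need not be. If $xe^t$ and $xe^{t'}$ are two solutions with $t,t'\in R(C)$, then $(t-t')\cdot(xe^t-xe^{t'})=0$. Every term of this sum is nonnegative, so every term vanishes, and $xe^t=xe^{t'}$.

**REMARK 2.** Only signs were used in step (ii). The *sign vector* of $t$ is $(\operatorname{sgn}t_1,\dots,\operatorname{sgn}t_n)$, and the same proof gives the following statement.

*Let $C$ and $D$ be real matrices with $n$ columns such that $R(C)$ and $R(D)$ have the same set of sign vectors. For $x,y$ as in Theorem 1, there is a $t\in R(D)$ with $C(xe^t)=Cy$.*

To see this, note that the hypothesis survives deletion of the same column from both matrices, and that $C$ and $D$ have their zero columns in the same places. So we may take $C,x,y$ as in the proof and, after separate row operations,

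$$D=\begin{pmatrix}E&0\\ f&1\end{pmatrix}.$$

The pair $\binom Aa,\binom Ef$ inherits the hypothesis by deletion. So does the pair $A,E$, because $R(A)=\{t:(t,0)\in R(C)\}$, and likewise for $E$ and $D$. In the definition of an admissible pair, replace $sa+R(A)$ by $sf+R(E)$. Steps (i) and (iii) follow by induction as before, with $ue^{sf}$ in place of $ue^{sa}$.

For (ii), choose $(\tau,\sigma)\in R(C)$ with the same sign vector as $(t-t',s-s')\in R(D)$. Then

$$\sigma\,(a\cdot p-a\cdot p')=\tau\cdot(p-p').$$

This is positive unless $p=p'$, because $\tau$ and $p-p'$ have the same sign vector. Since $\sigma$ has the sign of $s-s'$, step (ii) follows. Lemma 1 finishes the proof as before.

This statement is known. For positive vectors it is the existence part of the generalized Birch theorem, which is usually stated with the equivalent sign condition on the kernels. Müller and Regensburger [15] proved it by Brouwer degree when $R(C)$ contains a positive vector. Müller, Hofbauer and Regensburger [14, Corollary 15] removed that restriction using Hadamard's global inversion theorem.
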